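\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\WC}{W_{\mathcal C}}
\newcommand{\WP}{W_{\mathcal P}}

\title{\bf A Direct Proof of the Stable Limits for the Cauchy and Positive Cauchy Combination Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Combining many dependent $p$-values at a fixed significance level requires the limit distribution of the combined statistic. For pairwise normal, strongly mixing z-scores, \citet{ouyang} state that the Cauchy combination test (CCT) and the positive Cauchy combination test (PCCT) have the same stable limits as under independence. Their argument rests on a general stable limit theorem for stationary sequences. We give a short, self-contained proof under the same mixing rate. H\"older's inequality controls the covariances of the truncated summands, and one telescoping identity compares the characteristic function with that of an independent sum. No blocks, point processes or stable limit theorems are used. Stationarity, which the original proof uses although the original statement omits it, is relaxed to the condition that the correlations stay away from $\pm1$. An example shows that the statement is false if no such condition is imposed.
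\end{abstract}

\section{Introduction}

In a genome-wide association study, the evidence about a region of the genome comes as a long list of $p$-values, and neighboring entries of the list are correlated. Formally, there are null hypotheses $H_{0,1},\ldots,H_{0,K}$ with statistics $X_1,\ldots,X_K$ and $p$-values $p_1,\ldots,p_K$. The goal is to test the intersection $\boldsymbol H_0$ of these hypotheses without estimating the dependence.

Heavy-tailed transformations are well suited to this task. \citet{cct} introduced the CCT statistic
\begin{equation}\label{eq:cct}
T_{\rm CCT}=\frac1K\sum_{j=1}^K\tan\{(0.5-p_j)\pi\},
\end{equation}
and showed that its far tail is insensitive to correlation. To prevent $p$-values near one from cancelling small ones, \citet{ouyang} proposed the PCCT statistic
\begin{equation}\label{eq:pcct}
T_{\rm PCCT}=\frac1K\sum_{j=1}^K\tan\{(0.5-p_j/2)\pi\},
\end{equation}
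which \citet{hcct} also study under the name Half-Cauchy. Tail approximations for such statistics are developed by \citet{fang} and \citet{yang}. They concern levels tending to zero, and calibration at a fixed level is a separate problem; see \citet{ota}. The main theorem of \citet{ouyang}, their Theorem 3.1, addresses that problem by giving the limit distributions of \eqref{eq:cct} and \eqref{eq:pcct} under weak dependence as $K\to\infty$.

The existing routes to such limits pass through general theory. \citet{ouyang} check the conditions of the stable limit theorem of \citet{bjmw}, which is proved by blocking. They also invoke a tail theorem of \citet{fang} and adapt the blocking proof to obtain the centering. \citet{davis} obtains stable limits from the joint behavior of extreme order statistics, and treats functions of stationary Gaussian sequences as an example. \citet{ling} derive the Cauchy limit of the CCT from theorems of \citet{jk}, assuming $\rho$-mixing and the absence of clusters of large values. The shortest alternative known to us for the present setting is to apply the point process theorem of \citet{tk} for stationary strongly mixing sequences. One must then verify that small summands are negligible and that large ones do not cluster. The theorem itself requires blocking, a criterion for Poisson convergence and a continuous mapping argument.

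This paper contributes in three ways. First, one elementary covariance bound handles both the small summands and the clustering of large ones. Second, the general theory is replaced by the telescoping identity \eqref{eq:tel}, whose error terms are exactly the quantities that the mixing assumption makes small. Third, the centering constant, which is the delicate point for stable laws of index one, plays no part in the analysis of dependence. It appears only in a final one-dimensional integral. The proof also covers nonstationary sequences, and both one-sided and two-sided $p$-values.

The individual devices are classical. Separating small from large summands is standard in stable limit theory, as in \citet{davis}. Splitting the past into a near part and a distant part follows \citet{stein}, \citet{chen} and \citet{tikh}, and \citet{bjmw} telescope characteristic functions within their blocks. Our covariance bound is a weak form of the hypercontractivity of \citet{nelson}, which \citet{sly} applied to heavy-tailed functions of Gaussian sequences. We prove it by differentiating the normal density in the correlation, as in \citet{berman}. What we add is the way these devices are combined.

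Section \ref{sec:two} introduces the normality assumption and recalls the tail approximation for fixed $K$. Section \ref{sec:main} states the main theorem and the comparison result behind it. Section \ref{sec:scope} examines the assumptions, and Section \ref{sec:conc} concludes. The proofs are in Appendix \ref{app}.

\section{The Statistics under Bivariate Normality}\label{sec:two}

We work under $\boldsymbol H_0$ throughout, so each $X_j$ is standard normal, with distribution function $\Phi$. The $p$-values are $p_j=2\{1-\Phi(|X_j|)\}$. Except in Theorem \ref{th:tail}, they may instead all be one-sided, $p_j=1-\Phi(X_j)$. In either case, each tangent in \eqref{eq:cct} is distributed as a standard Cauchy variable $\WC$, and each tangent in \eqref{eq:pcct} as $\WP=|\WC|$. Thus
\begin{equation}\label{eq:marg}
E e^{it\WC}=e^{-|t|},\qquad \pr(\WP>y)=\frac2\pi\arctan\frac1y\le\frac1y\quad(y>0).
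\end{equation}

\begin{assumption}\label{a1}
For $j\ne k$, the pair $(X_j,X_k)$ is bivariate normal, with correlation $\rho_{jk}$.
\end{assumption}

Nothing is assumed about the normality of three or more scores together. Assumption \ref{a1} alone gives the following approximation, which is Theorem 2.1 of \citet{ouyang}.

\begin{theorem}\label{th:tail}
Under Assumption \ref{a1}, for fixed $K$,
\[
\lim_{t\to\infty}\frac{\pr(T_{\rm PCCT}>t)}{2\,\pr(\WC>t)}=1 .
\]
\end{theorem}

This result is not needed for the main theorem. We include it because the usual argument, found in \citet{cct} and \citet{fang}, takes only a few lines once our covariance bound is available.

\section{The Critical Region under Weak Dependence}\label{sec:main}

We now fix the significance level and let $K$ grow. Define the strong mixing coefficients
\[
\alpha_h=\sup_{k\ge1}\ \sup_{A\in\sigma(X_1,\ldots,X_k),\ B\in\sigma(X_{k+h},X_{k+h+1},\ldots)}|\pr(A\cap B)-\pr(A)\pr(B)| .
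\]

\begin{assumption}\label{a2}
There are positive integers $h=h_K$ with $h/K\to0$ and $K\alpha_h\to0$.
\end{assumption}

\begin{assumption}\label{a3}
Either {\rm(a)} the sequence $\{p_j\}$ is stationary, or {\rm(b)} $\sup_{j\ne k}|\rho_{jk}|<1$.
\end{assumption}

Assumptions \ref{a1} and \ref{a2} are those of \citet{ouyang}. Stationarity is missing from their statement, but their proof (Appendix B.2) invokes it explicitly and applies a theorem that requires it. Under Assumptions \ref{a1} and \ref{a2}, we shall see that (a) implies (b). Assumption \ref{a3} is therefore weaker than what they use, and Section \ref{sec:scope} shows that it cannot be deleted.

\begin{theorem}\label{th:main}
Under Assumptions \ref{a1}--\ref{a3}, as $K\to\infty$,
\[
T_{\rm CCT}\stackrel{d}{\to}\WC,\qquad T_{\rm PCCT}-\Delta_K\stackrel{d}{\to}S_0 .
\]
Here
\[
\Delta_K=K\,E\sin(\WP/K)=K\int_0^\infty\sin(x/K)\frac{2}{\pi(1+x^2)}\,dx,
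\]
and $S_0$ has the stable law $S(1,1,1,0)$, that is,
\begin{equation}\label{eq:S0}
Ee^{itS_0}=\exp\Big(-|t|-\frac{2i}{\pi}\,t\log|t|\Big).
\end{equation}
\end{theorem}

The constant $\Delta_K$ is the $\Delta_{\mathcal P}$ of \citet{ouyang}. Their display of \eqref{eq:S0} has ${\rm sign}(t)$ in place of $t$. This is a misprint, since their appendix identifies the limit as $S(1,1,1,0)$.

Both limit laws are continuous. Hence the test that rejects when $T_{\rm PCCT}-\Delta_K$ exceeds the upper $\alpha$-quantile of $S_0$ has asymptotic size $\alpha$, for every $\alpha\in(0,1)$, and likewise for the CCT. All the dependence in Theorem \ref{th:main} is handled by the next result.

\begin{proposition}\label{prop}
Suppose Assumptions \ref{a1}--\ref{a3} hold. Let $Y_j=F(X_j)$ for a real measurable function $F$ such that $\pr(|Y_1|>y)\le1/y$ for all $y>0$, and put $T=K^{-1}\sum_{j=1}^KY_j$. Then, for every real $t$,
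\[
Ee^{itT}-\big(Ee^{itY_1/K}\big)^K\to0\qquad\text{as }K\to\infty .
\]
\end{proposition}

In words, $T$ behaves as if its terms were independent. Only an upper bound on the tail is required, with no regular variation, symmetry or centering. In particular, the proposition also applies to $Y_j=1/p_j$, which underlies the harmonic mean $p$-value.

The proof cuts the summands at $\epsilon K$. Those below the cut contribute a variance of at most $2\epsilon+o(1)$. Those above it are rare, so the $h$ predecessors of a large summand can be ignored, and mixing deals with the earlier ones. The cut is what lets us use the full range $h=o(K)$. Without it, the same estimate would leave an error of order $h(\log K)^2/K$.

\section{The Scope of the Assumptions}\label{sec:scope}

Theorem \ref{th:main} is false under Assumptions \ref{a1} and \ref{a2} alone. Let $X_1,X_3,X_5,\ldots$ be independent and set $X_{2m}=X_{2m-1}$. Both assumptions hold, with $\alpha_2=0$. For $K=2n$, the statistic $T_{\rm PCCT}$ is an average of $n$ independent copies of $\WP$, so $T_{\rm PCCT}-\Delta_n$ converges in distribution to $S_0$. Formula \eqref{eq:im} below, with $t=2$, gives $\Delta_{2n}-\Delta_n\to(2/\pi)\log2$. Along even $K$, therefore,
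\[
T_{\rm PCCT}-\Delta_K\stackrel{d}{\to}S_0-\frac2\pi\log2 .
\]
Excluding singular pairs does not help. Keep the pairs independent, but give the $m$th pair a correlation below one and so close to one that its two tangents differ by more than $2^{-m}$ with probability at most $2^{-m}$. By the Borel--Cantelli lemma, these differences are almost surely summable, and the limit is unchanged.

One further point concerns Assumption \ref{a2}. \citet{ouyang} end the second $\sigma$-field at $X_K$, so their coefficient could be read as depending on $K$. Their stationary theorem is covered under this reading too. Indeed, the proof of Proposition \ref{prop} applies mixing only to $X_1,\ldots,X_K$. The one other use of mixing is the bound $|\rho_{jk}|\le C/|j-k|$ in Lemma \ref{lem:sum}. Under stationarity it suffices to check this for $\rho_{1K}$, and \eqref{eq:shep} gives $|\rho_{1K}|\le2\pi\alpha_{h_K}=o(1/K)$ as soon as $h_K<K$.

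\section{Conclusion}\label{sec:conc}

The weak dependence limits of the CCT and the PCCT follow from a covariance bound for normal pairs, a telescoping identity and an explicit integral. The argument keeps the original mixing rate and does not need stationarity when the correlations stay away from $\pm1$. It does not cover long-range dependence, such as equicorrelated scores, for which Assumption \ref{a2} fails.

\appendix
\section{Technical proofs}\label{app}

The letter $C$ denotes constants that do not depend on $K$ and may change from line to line.

\subsection{A covariance bound for normal pairs}

\begin{lemma}\label{lem:gauss}
Let $0\le r<1$ and $1+r<s<2$. There is a constant $C=C(r,s)$ such that, for every standard bivariate normal pair $(X,X')$ with correlation $|\rho|\le r$ and every bounded real measurable $f$,
\[
|\cov\{f(X),f(X')\}|\le C|\rho|\,\{E|f(X)|^s\}^{2/s}.
\]
\end{lemma}

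\begin{proof}
Let $g$ be the standard normal density. The pair has density
\[
g_\rho(x,y)=\frac{1}{2\pi\sqrt{1-\rho^2}}\exp\Big\{-\frac{x^2-2\rho xy+y^2}{2(1-\rho^2)}\Big\}\le C\exp\Big\{-\frac{x^2+y^2}{2(1+r)}\Big\},
\]
because $2|xy|\le x^2+y^2$. Also $|\partial_\rho\log g_\rho|\le C(1+x^2+y^2)$ for $|\rho|\le r$. By the mean value theorem in $\rho$,
\[
|g_\rho(x,y)-g(x)g(y)|\le C|\rho|\,w(x)w(y),\qquad w(x)=(1+x^2)e^{-x^2/\{2(1+r)\}} .
\]
The covariance is thus at most $C|\rho|(\int|f|w)^2$ in absolute value. Since $s>1+r$, the function $wg^{-1/s}$ decays at a Gaussian rate and belongs to $L^{s/(s-1)}(\mathbb R)$. H\"older's inequality now gives $\int|f|w\le C(\int|f|^sg)^{1/s}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:tail}}

\begin{proof}
Let $Y_j$ be the $j$th tangent in \eqref{eq:pcct}, and let $G(y)=\pr(\WP>y)\sim2/(\pi y)$. If $|\rho_{jk}|=1$, then $Y_j=Y_k$ almost surely. After merging such terms, $T_{\rm PCCT}=\sum_jc_jY_j$ with $c_j>0$ and $\sum_jc_j=1$, and the remaining correlations lie in $(-1,1)$. Lemma \ref{lem:gauss}, applied to indicators, gives
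\[
R(y):=\sum_{j<k}\pr(Y_j>y,Y_k>y)\le C\{G(y)^2+G(y)^{2/s}\}=o(1/y).
\]
Let $0<\delta<1$. If $T_{\rm PCCT}>t$ and at most one $Y_j$ exceeds $\delta t$, then some $c_jY_j$ exceeds $(1-\delta)t$. Conversely, $c_jY_j>t$ forces $T_{\rm PCCT}>t$. The Bonferroni inequalities yield
\[
\sum_jG(t/c_j)-R(t)\le\pr(T_{\rm PCCT}>t)\le\sum_jG\{(1-\delta)t/c_j\}+R(\delta t).
\]
Divide by $G(t)=2\,\pr(\WC>t)$, let $t\to\infty$, and then let $\delta\to0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}

We first sum the bound of Lemma \ref{lem:gauss} over all pairs.

\begin{lemma}\label{lem:sum}
Suppose Assumptions \ref{a1}--\ref{a3} hold. If $f_K$ are bounded real measurable functions with $E|f_K(X_1)|^s=O(1/K)$ for every $s\in(1,2)$, then
\[
\sum_{1\le k<j\le K}|\cov\{f_K(X_k),f_K(X_j)\}|\to0 .
\]
\end{lemma}

\begin{proof}
The classical formula of Sheppard for the probability of a quadrant gives
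\begin{equation}\label{eq:shep}
|\rho_{jk}|\le|\arcsin\rho_{jk}|=2\pi\,|\pr(X_j>0,X_k>0)-1/4|\le2\pi\alpha_{|j-k|}.
\end{equation}
For large $K$ we have $\alpha_K\le\alpha_{h_K}\le1/K$. Hence $|\rho_{jk}|\le C/|j-k|$ for all $j\ne k$.

Next, Assumption \ref{a3}(a) implies (b). Under (a), $2\rho_{jk}^2=\cov(X_j^2,X_k^2)$ depends only on the lag $|j-k|$, because $X_j^2$ is a function of $p_j$. If $|\rho_{jk}|=1$ at some lag $l$, then $X_{1+ml}=\pm X_1$ for every $m$, contradicting the decay just proved. By the same decay, only finitely many lags have $|\rho_{jk}|>1/2$.

Thus $r=\sup_{j\ne k}|\rho_{jk}|<1$. Choose $s\in(1+r,2)$. By Lemma \ref{lem:gauss}, the sum is at most $CK^{-2/s}\sum_{k<j}(j-k)^{-1}=O(K^{1-2/s}\log K)$, which tends to zero.
\end{proof}

We also use the standard mixing inequality \citep{ibr}. If complex variables $\xi$ and $\eta$, of modulus at most one, are measurable with respect to the two $\sigma$-fields in the definition of $\alpha_h$, then
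\begin{equation}\label{eq:mix}
|E(\xi\eta)-E\xi\,E\eta|\le16\alpha_h .
\end{equation}
Indeed, for real variables the covariance equals $\int_{-1}^1\int_{-1}^1\cov(1_{\{\xi>u\}},1_{\{\eta>v\}})\,du\,dv$, which is at most $4\alpha_h$ in absolute value. Splitting into real and imaginary parts gives \eqref{eq:mix}.

\begin{proof}[Proof of Proposition \ref{prop}]
Fix $t$ and $\epsilon>0$. Write $Y_j/K=U_j+V_j$, where
\[
I_j=1_{\{|Y_j|>\epsilon K\}},\qquad U_j=(1-I_j)Y_j/K,\qquad V_j=I_jY_j/K .
\]
The tail bound gives, for $s>1$,
\[
EI_j\le\frac1{\epsilon K},\qquad E|U_j|^s\le\int_0^\epsilon\frac{su^{s-1}}{Ku}\,du=\frac{s\,\epsilon^{s-1}}{(s-1)K}.
\]
So Lemma \ref{lem:sum} applies both to the $I_j$ and to the $U_j$. Set
\[
m=K\,EU_1,\qquad Z_j=e^{itV_j},\qquad z=EZ_1,\qquad P_j=Z_1\cdots Z_j,
\]
with $P_j=1$ for $j\le0$.

\medskip\noindent\emph{Small summands.}
Since $K\,EU_1^2\le2\epsilon$, Lemma \ref{lem:sum} gives $\var(\sum_jU_j)\le2\epsilon+o(1)$. Hence
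\begin{equation}\label{eq:small}
|Ee^{itT}-e^{itm}EP_K|\le|t|\,E\Big|\sum_{j=1}^KU_j-m\Big|\le|t|\sqrt{2\epsilon}+o(1).
\end{equation}
For independent copies of $Y_1$, the same estimate reads
\begin{equation}\label{eq:smallind}
\big|(Ee^{itY_1/K})^K-e^{itm}z^K\big|\le|t|\sqrt{2\epsilon}.
\end{equation}

\medskip\noindent\emph{Large summands.}
Telescoping gives
\begin{equation}\label{eq:tel}
EP_K-z^K=\sum_{j=1}^Kz^{K-j}E\{P_{j-1}(Z_j-z)\}.
\end{equation}
With $h=h_K$, write $P_{j-1}=P_{j-h}+(P_{j-1}-P_{j-h})$. The first part contributes $|E\{P_{j-h}(Z_j-z)\}|\le16\alpha_h$, by \eqref{eq:mix}. For the second part, $|Z_k-1|\le2I_k$ implies
\[
|P_{j-1}-P_{j-h}|\le2\sum_{k\ge1:\ 0<j-k<h}I_k,\qquad|Z_j-z|\le2(I_j+EI_1).
\]
Now $E\{I_k(I_j+EI_1)\}=\cov(I_k,I_j)+2(EI_1)^2$, and at most $Kh$ pairs $(k,j)$ occur. As $|z|\le1$,
\begin{equation}\label{eq:large}
|EP_K-z^K|\le16K\alpha_h+\frac{8h}{\epsilon^2K}+4\sum_{1\le k<j\le K}|\cov(I_k,I_j)| .
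\end{equation}
The first two terms tend to zero by Assumption \ref{a2}, and the third by Lemma \ref{lem:sum}.

\medskip
Combining \eqref{eq:small}, \eqref{eq:smallind} and \eqref{eq:large},
\[
\limsup_{K\to\infty}\big|Ee^{itT}-(Ee^{itY_1/K})^K\big|\le2|t|\sqrt{2\epsilon}.
\]
Since $\epsilon$ is arbitrary, the proposition follows.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

\begin{proof}
By \eqref{eq:marg}, Proposition \ref{prop} applies to both statistics. By L\'evy's continuity theorem, it remains to compute the limiting characteristic functions in the independent case. For the CCT, $(Ee^{it\WC/K})^K=e^{-|t|}$ exactly.

For the PCCT, fix $t\ne0$ and put $u_K=Ee^{it\WP/K}-1$. By \eqref{eq:marg},
\[
|u_K|\le E\min(2,|t|\WP/K)=O(K^{-1}\log K),
\]
so $(1+u_K)^K=\exp\{Ku_K+o(1)\}$. Since cosine is even,
\[
K\,{\rm Re}\,u_K=K(e^{-|t|/K}-1)\to-|t| .
\]
For the imaginary part, rescaling the density of $\WP$ by $K$ gives
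\begin{equation}\label{eq:im}
K\,E\sin(t\WP/K)-t\Delta_K=\frac2\pi\int_0^\infty\frac{\sin tx-t\sin x}{x^2+K^{-2}}\,dx\to-\frac2\pi\,t\log|t| .
\end{equation}
To justify the limit, note that the numerator is $O\{\min(x^3,1)\}$, so dominated convergence applies. The limiting integral is odd in $t$, and for $t>0$,
\[
\int_\delta^\infty\frac{\sin tx-t\sin x}{x^2}\,dx=-t\int_\delta^{t\delta}\frac{\sin x}{x^2}\,dx\to-t\log t\qquad\text{as }\delta\to0^+ .
\]
Thus $e^{-it\Delta_K}(1+u_K)^K$ converges to the right side of \eqref{eq:S0}, which tends to one as $t\to0$. This proves the theorem.
\end{proof}

\end{document}
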